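\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,theorem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
{\theorembodyfont{\rmfamily}\newtheorem{example}{Example}[section]}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Proof of Generalized Entropy Concentration for Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oikonomou showed that when linear constraints defining a bounded set are scaled up, one count vector, obtained by rounding the maximizer of a generalized entropy, has many more realizations than all the admissible vectors far from the maximum taken together. We derive this from two short counting arguments: the inequality of the arithmetic and geometric means, and a telescoping sum combined with the binomial tail bound. As in the original, the coordinates of the maximizer are assumed to exceed 1. Our bounds on the ratio of realizations are explicit and improve on the original ones, whether `far' refers to entropy or to $\ell_1$ distance. Two details of the original scaling thresholds need correction, as we show by examples: a factor 2 must be removed from the rate in the distance theorem, and feasibility of the rounded vector requires a more careful rounding or a doubling of one term. We prove the threshold theorems with these corrections.
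\end{abstract}

\noindent\textbf{Keywords:} generalized entropy, counts, concentration, linear constraints, multinomial coefficients, explicit bounds

\tableofcontents

\section{Introduction}\label{sec:intro}

Jaynes's concentration argument \cite{Jay83} justifies entropy maximization by counting: of the ways to put $n$ balls into $m$ bins subject to linear constraints, almost all produce frequencies near those of maximum entropy when $n$ is large. Oikonomou \cite{Oik16} found that $n$ need not be known. A \emph{count vector} $\nu\in\mathbb{N}^m$ with sum $n$ is produced by $\#\nu=n!/(\nu_1!\cdots\nu_m!)$ sequences, its \emph{realizations}, and vectors with different sums can be compared through the \emph{generalized entropy}
\[
G(x)\triangleq\Bigl(\sum_i x_i\Bigr)\ln\Bigl(\sum_i x_i\Bigr)-\sum_i x_i\ln x_i .
\]
Let $x^*$ maximize $G$ over a polytope, with value $G^*$, and suppose all $x_i^*>1$. Multiply the right-hand sides of the constraints by $c\ge1$, round $cx^*$ to a count vector $\nu^*$, and admit the count vectors that meet the constraints to a relative tolerance $\delta$ and have sums in the range the constraints allow. The main result of \cite{Oik16}, its Theorems 4.2 and 5.2, has the following form.

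\begin{quote}
\emph{GC}: For all $c$ beyond an explicit threshold, $\nu^*$ is admissible and has at least $1/\varepsilon$ times as many realizations as all the admissible vectors with $G(\nu)<(1-\eta)cG^*$ together. If $\delta$ is small enough relative to $\vartheta^2$, the same holds for the admissible vectors that are $\vartheta$-far from $cx^*$ in the sense of (\ref{eq:far}).
\end{quote}

We prove \emph{GC} in Theorems \ref{th:cG} and \ref{th:cD}. The counting is all in \S\ref{sec:low} and \S\ref{sec:up}. It gives Theorems \ref{th:G} and \ref{th:D}, which imply the ratio bounds of \cite[Theorems 4.1, 5.1]{Oik16} exactly as stated there. Our thresholds admit every $c\ge1$ admitted by those of \cite{Oik16}, once the following two corrections are made to the latter.\footnote{All references to \cite{Oik16} are to the version dated May 2019.}
\begin{enumerate}
\item The rate $\gamma^*\vartheta^2s_1-\Lambda^*\delta$ of its Theorem 5.1 becomes $2\gamma^*\vartheta^2s_1-\Lambda^*\delta$ in its Theorem 5.2. With the 2, or any constant above 1, that theorem is false (Example \ref{ex:two}). We prove it with the constant 1.
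\item The term $1/(\delta\vartheta_\infty)$ of its thresholds does not always make its rounded vector admissible (Example \ref{ex:round}). Twice that term does. Alternatively the term can be kept and the rounding chosen suitably. Our theorems cover both choices.
\end{enumerate}

\subsubsection*{Significance}

As in \cite{Oik16}, we divide an upper bound for the far vectors by a lower bound for $\nu^*$. The simplification lies in how these are obtained.

For the lower bound, \cite{Oik16} proves that $G$ is monotone, passes to the corner of a cube, expands to second order, and controls the Hessian by power means. We instead split the exponents in Stirling's formula into three parts, and no remainder term appears. For the upper bound, \cite{Oik16} sorts vectors by their support, compares lattice sums with Dirichlet integrals, estimates the resulting gamma functions by Gautschi's inequality, and integrates over $n$. We merge two bins and sum $\sqrt{k+1}-\sqrt k$. The resulting bounds scale with $c$ by inspection. Finally, for $\varepsilon\le1$ there is no need to prove that $\nu^*$ is close to the optimum, since a vector cannot belong to a set that it outnumbers. This removes one of the three terms of each threshold.

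\subsubsection*{Related work}

The setting is that of \cite{Oik16}, which builds on the explicit bounds for known $n$ in \cite{OG16}. The passage from distance to entropy in Lemma \ref{le:far} is also from \cite{Oik16}; we include its proof. The sequel \cite{Oik24} treats a generalized relative entropy and handles value and distance in one theorem. It uses another rounding and the $\ell_\infty$ distance, so its statements are about different objects.

The sum (\ref{eq:sht}) is the Shtarkov sum of universal coding \cite{Sht87}. Bounds of this shape for it are well known, see for example \cite{Mau04} for two letters, and we contribute only a quick derivation. Using the chain rule to reach a two-letter tail bound, and so saving a factor $\sqrt n$, is the device of Mardia et al.\ \cite{MJTNW} for tails of the empirical divergence.

Besides textbook facts (Stirling's formula, the inequality of the means, Lagrange multipliers) we quote one result, the refinement of Pinsker's inequality in \cite{OW05}. As in \cite{Oik16}, it supplies the constant $\gamma^*$.

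\section{The generalized entropy and multinomial coefficients}\label{sec:G}

We take $0\in\mathbb N$, $0\ln0=0$ and $0^0=1$. For a set $\cS$ of count vectors, $\#\cS\triangleq\sum_{\nu\in\cS}\#\nu$. Let $\nu$ be a count vector with sum $n$. We need four elementary facts.

\begin{description}
\item[P1] $G(cx)=cG(x)$ for $c>0$. If $n\ge1$ and $f=\nu/n$, then $e^{G(\nu)}=\prod_if_i^{-\nu_i}$.

\item[P2] If $\mu$ results from replacing the last two entries $a,k-a$ of $\nu$ by their sum $k$, then
\[
\#\nu=\#\mu\binom ka,\qquad G(\nu)=G(\mu)+G(a,k-a).
\]

\item[P3] With $\phi(k)\triangleq k!\,e^k/k^k$ we have the identity
\begin{equation}\label{eq:phi}
\#\nu=e^{G(\nu)}\,\frac{\phi(n)}{\prod_i\phi(\nu_i)} .
\end{equation}
By Stirling's formula \cite[\S II.9]{Fel68}, $\phi(k)/\sqrt k$ decreases from $e$ to $\sqrt{2\pi}$ as $k$ runs through $1,2,\dots$. Hence
\begin{equation}\label{eq:phi2}
\phi(n)\le\sum_j\phi(\nu_j),\qquad \frac1{\phi(k)}\le\sqrt{k+1}-\sqrt k .
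\end{equation}
The first holds because $\phi(\nu_j)\ge\nu_j\phi(n)/n$, and the second because $\sqrt{k+1}+\sqrt k\le(1+\sqrt2)\sqrt k<\sqrt{2\pi k}$. The cases $n=0$ and $k=0$ follow from $\phi(0)=1$.

\item[P4] (Inequality of the means.) If $z_i>0$ and the weights $p_i\ge0$ sum to 1, then $\prod_iz_i^{p_i}\le\sum_ip_iz_i$.
\end{description}

\section{Constraints, scaling, and rounding}\label{sec:basic}

Let $m\ge2$. Given real matrices $A^E,A^I$ and vectors $b^E,b^I$, put
\[
\cC(\delta)\triangleq\bigl\{x\in\mathbb R_+^m:\ |A^Ex-b^E|\le\delta|\beta^E|,\ \ A^Ix\le b^I+\delta|\beta^I|\bigr\},
\]
where $\beta$ is $b$ with its zero entries replaced by positive constants, and absolute values are entrywise. Let $\vartheta_\infty$ be the smaller, over the two kinds of constraint, of $\min_j|\beta_j|/\max_j\|A_{j\cdot}\|_1$.

\emph{Throughout we assume, with \cite{Oik16}, that $\cC(0)$ is non-empty and bounded and that $x^*$ maximizes $G$ on it and has all $x_i^*>1$.} Write $G^*=G(x^*)$, $s^*=\sum_ix_i^*$ and $\chi^*=x^*/s^*$, and let $s_1,s_2$ be the least and greatest values of $\sum_ix_i$ on $\cC(0)$. These symbols always refer to the unscaled problem.

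\emph{Scaling} by $c\ge1$ multiplies $b$ and $\beta$ by $c$. It turns $\cC(\delta)$ into $c\,\cC(\delta)$ and, by P1, the maximizer into $cx^*$. Put
\[
n_1=\lceil cs_1\rceil,\qquad n^*=\lceil cs^*\rceil,\qquad n_2=\lceil cs_2\rceil,
\]
and let $N_n$ consist of the vectors in $\mathbb N^m$ with sum $n$. A count vector is \emph{admissible} if it lies in $c\,\cC(\delta)$ and its sum lies in $[n_1,n_2]$.

\begin{definition}\label{def:nu}
An \emph{optimal count vector} is any $\nu^*\in N_{n^*}$ with $\|\nu^*-n^*\chi^*\|_\infty\le1$. It is \emph{tight} if also $\|\nu^*-cx^*\|_\infty\le1$. We set $r=1$ when only tight vectors are used, and $r=2$ otherwise.
\end{definition}

The vector of \cite[Definition 3.1]{Oik16} rounds the entries of $n^*\chi^*$ to the nearest integers and then reverses enough of the roundings to restore the sum $n^*$. So it is an optimal count vector in our sense.

\begin{proposition}\label{prop:nu}
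A tight optimal count vector exists for every $c\ge1$. If $c\ge r/(\delta\vartheta_\infty)$, then $\nu^*$ is admissible.
\end{proposition}

This and the other auxiliary statements are proved in the Appendix.

\section{Concentration with respect to entropy}\label{sec:gconc}

Given $\delta,\eta>0$, let $\cB(\delta,\eta)$ be the set of admissible $\nu$ with $G(\nu)<(1-\eta)cG^*$, and let $\cA(\delta,\eta)$ contain the other admissible vectors.

\subsection{Realizations of the rounded maximizer}\label{sec:low}

Write $y=n^*\chi^*$ and $f=\nu^*/n^*$. Since $y_i\ge cx_i^*>1$, every $\nu_i^*$ is at least 1. The numbers $w_i=\nu_i^*+1-y_i$ lie in $[0,2]$ and sum to $m$. By P1 and P3,
\[
\#\nu^*\ \ge\ \frac{\sqrt{2\pi}}{e^m(n^*)^{(m-1)/2}}\prod_if_i^{-\nu_i^*-1/2}
\ =\ \frac{\sqrt{2\pi}}{e^m(n^*)^{(m-1)/2}}\ \prod_if_i^{-y_i}\ \prod_if_i^{-w_i}\ \prod_if_i^{1/2}.
\]
We bound the three products in turn.
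\begin{enumerate}
\item By P4, $\prod_i(f_i/\chi_i^*)^{\chi_i^*}\le1$. So the first is at least $\prod_i(\chi_i^*)^{-y_i}\ge e^{cG^*}$.
\item By P4, $\prod_if_i^{w_i/m}\le\sum_iw_if_i/m\le2/m$. So the second is at least $(m/2)^m$.
\item Every $f_i$ is at least $\chi_i^*/2$, because $y_i\le\nu_i^*+1\le2\nu_i^*$, and some $f_i$ is at least $\chi_i^*$. So the third is at least $2^{-(m-1)/2}\sqrt{\chi_1^*\cdots\chi_m^*}$.
\end{enumerate}
As $2\sqrt2\,e<8$ and $n^*\le c(s^*+1)$, we obtain
\begin{equation}\label{eq:low}
\#\nu^*\ >\ 2\sqrt\pi\,\Bigl(\frac m8\Bigr)^m\frac{\sqrt{\chi_1^*\cdots\chi_m^*}}{\bigl(c(s^*+1)\bigr)^{(m-1)/2}}\ e^{cG^*}.
\end{equation}

\subsection{Realizations of the vectors of low entropy}\label{sec:up}

We show that for every $n\ge0$ and every real $g$,
\begin{equation}\label{eq:up}
\#\{\nu\in N_n:G(\nu)\le g\}\ \le\ 2(m-1)(n+1)^{m/2-1}e^g .
\end{equation}

For $m=2$ this is the usual binomial tail bound. We may suppose that $n\ge1$ and the set is non-empty. Take the largest $j\le n/2$ with $G(j,n-j)\le g$, and let $p=j/n\le1/2$. Then
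\[
1\ \ge\ \sum_{a\le j}\binom nap^a(1-p)^{n-a}\ \ge\ p^j(1-p)^{n-j}\sum_{a\le j}\binom na\ \ge\ e^{-g}\sum_{a\le j}\binom na ,
\]
and by symmetry the set has at most $2e^g$ realizations.

For $m>2$, merge the last two bins. By P2 and the case $m=2$, the vectors of our set that merge to a given $\mu$ have at most $2\,\#\mu\,e^{g-G(\mu)}$ realizations in all. Now sum over the $\mu\in\mathbb N^{m-1}$ with sum $n$. By (\ref{eq:phi}) and (\ref{eq:phi2}), and because any one entry of $\mu$ is determined by the others,
\begin{equation}\label{eq:sht}
\sum_\mu\#\mu\,e^{-G(\mu)}\ \le\ \sum_{j=1}^{m-1}\sum_\mu\prod_{i\ne j}\frac1{\phi(\mu_i)}\ \le\ (m-1)\Bigl(\sum_{k=0}^n\bigl(\sqrt{k+1}-\sqrt k\,\bigr)\Bigr)^{m-2}.
\end{equation}
The last sum equals $\sqrt{n+1}$, which proves (\ref{eq:up}).

\subsection{The ratio and the concentration threshold}\label{sec:scale}

Dividing (\ref{eq:up}) by (\ref{eq:low}), we find that for any real $\Delta$ and any $\cS\subseteq N_n$ on which $G\le cG^*-\Delta$,
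\begin{equation}\label{eq:main}
\frac{\#\cS}{\#\nu^*}<Kc^{(m-1)/2}(n+1)^{m/2-1}e^{-\Delta},
\qquad
K\triangleq\frac{m-1}{\sqrt\pi}\Bigl(\frac8m\Bigr)^m\frac{(s^*+1)^{(m-1)/2}}{\sqrt{\chi_1^*\cdots\chi_m^*}} .
\end{equation}
Take $\Delta=c\eta G^*$ and add over $n_1\le n\le n_2$. There are at most $c(s_2-s_1+2)$ terms, and in each of them $n+1\le c(s_2+2)$. This proves our first result.

\begin{theorem}\label{th:G}
Under the assumptions of \S\ref{sec:basic}, for all $\delta,\eta>0$, all $c\ge1$ and any optimal count vector $\nu^*$,
\[
\frac{\#\cB(\delta,\eta)}{\#\nu^*}<KT\,c^{m-1/2}e^{-c\eta G^*},
\qquad T\triangleq(s_2-s_1+2)(s_2+2)^{m/2-1}.
\]
\end{theorem}

For $R,\rho,\varepsilon>0$ let $\tau(R,\rho,\varepsilon)$ be the least $\tau\ge1$ such that
\[
R\,c^{m-1/2}e^{-c\rho}\le\varepsilon\qquad\text{for all }c\ge\tau .
\]
It is either 1 or the largest root of the corresponding equation. If $\varepsilon\le1$ and $c\ge\tau(KT,\eta G^*,\varepsilon)$, then $\#\cB<\varepsilon\,\#\nu^*\le\#\nu^*$, so $\nu^*\notin\cB$. If $\nu^*$ is admissible it must therefore lie in $\cA$, and then $\#\cB<\varepsilon\,\#\cA$. With Proposition \ref{prop:nu} we have the first half of \emph{GC}:

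\begin{theorem}\label{th:cG}
Under the assumptions of \S\ref{sec:basic}, let $\delta,\eta>0$, $0<\varepsilon\le1$, and
\[
c\ \ge\ \hat c\triangleq\max\Bigl(\tau(KT,\eta G^*,\varepsilon),\ \frac r{\delta\vartheta_\infty}\Bigr),
\]
with $\nu^*$ and $r$ as in Definition \ref{def:nu}. Then $\cA=\cA(\delta,\eta)$ and $\cB=\cB(\delta,\eta)$ satisfy
\begin{equation}\label{eq:GC}
\nu^*\in\cA,\qquad \#\cB<\varepsilon\,\#\nu^*,\qquad \frac{\#\cA}{\#\cA+\#\cB}>1-\varepsilon .
\end{equation}
\end{theorem}

\subsubsection{Comparison with the original constants}\label{sec:comp}

The proof is complete, and it remains to see that nothing has been lost. The constants of \cite{Oik16} are
\begin{align*}
P&=\frac{(m+1)e^{-m/12}\,\Gamma(m/2)}{2\pi^{m/2}}\,C_2C_4,\qquad
C_2=\sqrt{s^*}\prod_i\frac{\chi_i^*}{\sqrt{x_i^*+1}},\\
C_4&=\exp\Bigl(-\frac12\Bigl(\sum_i\frac1{x_i^*-1}-\frac m{s^*/m-1}\Bigr)\Bigr),\\
C_3&=\bigl(\sqrt m+\sqrt{s_2+2}\bigr)^{m+1}-\bigl(\sqrt m+\sqrt{s_1}\bigr)^{m+1}.
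\end{align*}
Its Theorem 4.1 bounds $\#\cB/\#\nu^*$ by $(C_3/P)e^{-\eta G^*}$ at $c=1$. The threshold of its Theorem 4.2 imposes three conditions: $c\ge1/(\delta\vartheta_\infty)$, a condition keeping $\nu^*$ out of $\cB$, and $(C_3/B')c^me^{-c\eta G^*}\le\varepsilon$. Here $B'\le P$ is $P$ without the term $m/(s^*/m-1)$ in $C_4$.

\begin{proposition}\label{prop:comp}
Under the assumptions of \S\ref{sec:basic}, $KP<(m+1)\sqrt m$ and $(m+1)\sqrt m\,T\le C_3$. Hence $KT<C_3/P\le C_3/B'$.
\end{proposition}

So Theorem \ref{th:G} has a smaller constant and a smaller power of $c$, and every $c\ge1$ beyond the original threshold is at least $\tau(KT,\eta G^*,\varepsilon)$. The statements in \cite{Oik16} formally allow $\varepsilon>1$ as well; that case is dealt with at the end of the Appendix.

\subsection{Examples}

\begin{example}
The network problem of \cite[Example 4.1]{Oik16} is listed with $x^*=(6.591,\allowbreak5.326,\allowbreak13.26,\allowbreak1.120,\allowbreak2.253,\allowbreak2.789)$, $G^*=47.53$, $s_1=21.5$, $s_2=37.5$ and $\vartheta_\infty=2.9$. These values give $KT\approx1.4\cdot10^{12}$. For $\delta=\eta=0.01$ and $\varepsilon=10^{-9}$ we get $\hat c<162$ with either value of $r$. The threshold reported there is $191.9$.
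\end{example}

\begin{example}\label{ex:round}
The rounding of \cite{Oik16} need not be tight, contrary to its Proposition 3.4, and this affects its Theorem 4.2. Take the constraints $x_1=18$ and $100x_1+x_2\le1802$, so that $x^*=(18,2)$ and $\vartheta_\infty=1802/101$. Fix $\varepsilon$ and $\eta$, let $c=k+0.16$ with $k$ a large integer, and let $\delta=1/(c\vartheta_\infty)$. The original threshold then equals $c$, since its other two terms do not depend on $\delta$.

Here $n^*\chi^*=(18k+3.6,\,2k+0.4)$, which rounds to $(18k+4,\,2k)$. This misses the equality constraint by $1.12$, while the tolerance is $18c\delta<1.01$. The tight vector $(18k+3,\,2k+1)$ is admissible.
\end{example}

\section{Concentration with respect to distance}\label{sec:dconc}

Following \cite{Oik16}, for $\delta,\vartheta>0$ let $\cB(\delta,\vartheta)$ be the set of admissible $\nu$ such that, with $n=\sum_i\nu_i$,
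\begin{equation}\label{eq:far}
\|\nu-cx^*\|_1>|n-cs^*|+\min(n,cs^*)\,\vartheta ,
\end{equation}
and let $\cA(\delta,\vartheta)$ contain the other admissible vectors. No new counting is needed, because these far vectors have low entropy.

\subsection{Realizations of the far vectors}

Since the constraints are linear and $G$ is differentiable at $x^*$, there are Lagrange multipliers $\lambda^E$ and $\lambda^I\ge0$, the latter vanishing on the inequalities that are slack at $x^*$, with
\begin{equation}\label{eq:kkt}
\nabla G(x^*)=\bigl(\ln(1/\chi_i^*)\bigr)_i=(A^E)^T\lambda^E+(A^I)^T\lambda^I .
\end{equation}
Put $\Lambda^*\triangleq|\lambda^E|\cdot|\beta^E|+\lambda^I\cdot|\beta^I|$. The inequality of Ordentlich and Weinberger \cite{OW05} says that for every probability vector $f$,
\begin{equation}\label{eq:ow}
D(f\|\chi^*)\triangleq\sum_if_i\ln\frac{f_i}{\chi_i^*}\ \ge\ \gamma^*\|f-\chi^*\|_1^2,
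\qquad \gamma^*\triangleq\frac1{4(1-2p^*)}\ln\frac{1-p^*}{p^*}.
\end{equation}
Here $p^*$ is the largest sum of a subset of the entries of $\chi^*$ that does not exceed $1/2$, and $\gamma^*=1/2$ if $p^*=1/2$.

\begin{lemma}[{\cite[Lemma 5.1]{Oik16}}]\label{le:far}
If $\nu\in\cB(\delta,\vartheta)$ has sum $n$, then $G(\nu)\le cG^*+c\Lambda^*\delta-\gamma^*\vartheta^2n$.
\end{lemma}

Let $\rho\triangleq\gamma^*\vartheta^2s_1-\Lambda^*\delta$ and $\sigma\triangleq\gamma^*\vartheta^2(s^*-s_1+1)$. By the lemma, (\ref{eq:main}) applies to $\cB(\delta,\vartheta)\cap N_n$ with $\Delta=c\rho$ if $n_1\le n\le n^*$. If $n>n^*$ it applies with $\Delta=c\rho+\sigma$, because then $n\ge cs^*+1\ge cs_1+(s^*-s_1+1)$. Add over $n$, using $\sum_{n=0}^{\lceil cs\rceil}(n+1)^{m/2-1}\le\bigl(c(s+2)\bigr)^{m/2}$ for $s=s^*$ and $s=s_2$. The result is:

\begin{theorem}\label{th:D}
Under the assumptions of \S\ref{sec:basic}, for all $\delta,\vartheta>0$, all $c\ge1$ and any optimal count vector $\nu^*$,
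\[
\frac{\#\cB(\delta,\vartheta)}{\#\nu^*}<KT'c^{m-1/2}e^{-c\rho},
\qquad T'\triangleq(s^*+2)^{m/2}+(s_2+2)^{m/2}e^{-\sigma}.
\]
\end{theorem}

\subsection{The concentration threshold}

When $\rho>0$, the argument before Theorem \ref{th:cG} applies unchanged and gives the second half of \emph{GC}:

\begin{theorem}\label{th:cD}
Under the assumptions of \S\ref{sec:basic}, let $\delta,\vartheta>0$ satisfy $\Lambda^*\delta<\gamma^*\vartheta^2s_1$, let $0<\varepsilon\le1$, and let
\[
c\ \ge\ \hat c\triangleq\max\Bigl(\tau(KT',\rho,\varepsilon),\ \frac r{\delta\vartheta_\infty}\Bigr),
\]
with $\nu^*$ and $r$ as in Definition \ref{def:nu}. Then (\ref{eq:GC}) holds for $\cA=\cA(\delta,\vartheta)$ and $\cB=\cB(\delta,\vartheta)$.
\end{theorem}

Theorem 5.1 of \cite{Oik16}, and its Theorem 5.2 without the factor 2, are as described in \S\ref{sec:comp}, with $\rho$ in place of $\eta G^*$ and with
\[
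C_3'=\bigl(\sqrt m+\sqrt{s^*+2}\bigr)^{m+1}+\bigl(\sqrt m+\sqrt{s_2+2}\bigr)^{m+1}e^{-\sigma}
\]
in place of $C_3$. Keeping one term of each binomial expansion gives $C_3'\ge(m+1)\sqrt m\,T'$. So $KT'<C_3'/P\le C_3'/B'$ by Proposition \ref{prop:comp}, and again nothing is lost. Theorem 5.3 of \cite{Oik16} applies its Theorem 5.2 at a particular $\delta$ and inherits the factor 2; we do not restate it.

\subsection{Example}

\begin{example}\label{ex:two}
Theorem 5.2 of \cite{Oik16} asserts concentration whenever $\Lambda^*\delta<2\gamma^*\vartheta^2s_1$. Under that condition there may be no threshold at all. Take $m=6$ and the single constraint
\[
2(x_1+x_2)+3(x_3+x_4+x_5+x_6)=40 .
\]
Then $x^*=(4,4,2,2,2,2)$, $G^*=\Lambda^*=40\ln2$, $\gamma^*=1/2$, $s_1=40/3$ and $s_2=20$. For $\delta=1/12$ and $\vartheta=0.45$ we have $\Lambda^*\delta<2.32<2.7=2\gamma^*\vartheta^2s_1$.

Let $c=12k$ with $k$ a positive integer, $\nu^*=cx^*$, and $\nu=13k\,(6,2,3,1,3,1)$. The vector $\nu$ is admissible, and the two sides of (\ref{eq:far}) are $104k$ and $102.4k$, so $\nu\in\cB(\delta,\vartheta)$. But
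\[
G(\nu)=13k\,(56\ln2-12\ln3)>333.2k,\qquad G(\nu^*)=480k\ln2<332.8k .
\]
By P3, $\#\nu/\#\nu^*\to\infty$ as $k\to\infty$.

No constant $\kappa>1$ can stand in place of the 2 either. Add a slack lower bound on $\sum_ix_i$ so that $16/\kappa<s_1<16$. For small rational $t,\delta$ and suitable large integers $c$, take $\nu_i=c(1+\delta)(1-(-1)^it)x_i^*$. Then $G(\nu)=c(1+\delta)(G^*-8t^2+O(t^4))$, which exceeds $cG^*$ for some $\delta$ with $\Lambda^*\delta=8t^2+O(t^4)$. This $\nu$ lies in $\cB(\delta,\vartheta)$ for $\vartheta=t-\delta$, although $\Lambda^*\delta<\kappa\gamma^*\vartheta^2s_1$ when $t$ is small.
\end{example}

\section{Conclusion}

Both forms of generalized entropy concentration follow from the single estimate (\ref{eq:main}), whose proof uses neither the constraints nor the optimality of $x^*$. Optimality is needed only to show that distant vectors have low entropy. The elementary estimates also turn out to be the sharper ones: they lower the constant in the ratio of realizations and replace $c^m$ by $c^{m-1/2}$.

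\appendix
\section{Proofs}

\subsubsection*{Proof of Proposition \ref{prop:nu}}

With $y=n^*\chi^*$ we have $cx_i^*\le y_i<cx_i^*+1$. So $\lfloor y_i\rfloor\le\lceil cx_i^*\rceil$, and every integer between these two is within 1 of both $y_i$ and $cx_i^*$. Since $\sum_i\lfloor y_i\rfloor\le n^*\le\sum_i\lceil cx_i^*\rceil$, such integers can be chosen with sum $n^*$, and they form a tight vector.

The same bounds on $y$ show that $\|\nu^*-cx^*\|_\infty\le r$ in all cases. If $r\le c\delta\vartheta_\infty$, then each constraint row satisfies $|A_{j\cdot}(\nu^*-cx^*)|\le r\|A_{j\cdot}\|_1\le c\delta|\beta_j|$, so $\nu^*\in c\,\cC(\delta)$. Also $n_1\le n^*\le n_2$.

\subsubsection*{Proof of Proposition \ref{prop:comp}}

Convexity of $1/(x-1)$ on $x>1$ gives $C_4\le1$. From $x_i^*+1\ge\chi_i^*(s^*+1)$ we get $C_2\le\sqrt{\chi_1^*\cdots\chi_m^*}\,(s^*+1)^{-(m-1)/2}$. Stirling's bound $\Gamma(z)\le\sqrt{2\pi/z}\,(z/e)^ze^{1/(12z)}$ for $z>0$ gives $e^{-m/12}\,\Gamma(m/2)\le2\sqrt{\pi/m}\,(m/(2e))^{m/2}$. Multiplying,
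\[
\frac{KP}{(m+1)\sqrt m}\ \le\ \frac{m-1}m\Bigl(\frac{32}{\pi em}\Bigr)^{m/2}<\ \frac{m-1}m\Bigl(\frac{15}{4m}\Bigr)^{m/2}.
\]
The right side is below $0.94$ for $m=2$ and $m=3$, and both its factors are below 1 for $m\ge4$.

Next let $u=\sqrt{s_2+2}$ and $v=\sqrt{s_1}$. In the binomial expansion of $C_3$ in powers of $\sqrt m$ all terms are non-negative, so
\[
C_3\ge(m+1)\sqrt m\,(u^m-v^m)\ge(m+1)\sqrt m\,u^{m-2}(u^2-v^2)=(m+1)\sqrt m\,T .
\]

\subsubsection*{Proof of Lemma \ref{le:far}}

The zero vector fails (\ref{eq:far}), so we can put $f=\nu/n$. From
\[
\nu-cx^*=n(f-\chi^*)+(n-cs^*)\chi^*=cs^*(f-\chi^*)+(n-cs^*)f
\]
and the triangle inequality, (\ref{eq:far}) forces $\|f-\chi^*\|_1>\vartheta$. By P1 and (\ref{eq:kkt}),
\begin{align*}
G(\nu)+nD(f\|\chi^*)-cG^*&=\sum_i(\nu_i-cx_i^*)\ln\frac1{\chi_i^*}\\
&=\lambda^E\cdot(A^E\nu-cb^E)+\lambda^I\cdot(A^I\nu-cb^I)\ \le\ c\Lambda^*\delta .
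\end{align*}
Now apply (\ref{eq:ow}).

\subsubsection*{The case $\varepsilon>1$}

This case expresses no concentration, and we include it only to cover the range of the original statements. The two inequalities in (\ref{eq:GC}) remain valid, but $\nu^*\notin\cB$ must now come from the extra term in each original threshold. Let $y=n^*\chi^*$.

For entropy, P1 and $\min(\nu_i^*,y_i)\ge cx_i^*-1\ge c(x_i^*-1)$ give
\[
G(\nu^*)=\sum_i\nu_i^*\ln\frac1{\chi_i^*}-\sum_i\int_{y_i}^{\nu_i^*}\frac{\nu_i^*-t}t\,dt
\ \ge\ cG^*-\sum_i\ln\frac1{\chi_i^*}-\frac1{2c}\sum_i\frac1{x_i^*-1}.
\]
The extra condition in \cite[Theorem 4.2]{Oik16} is precisely that the right side be at least $(1-\eta)cG^*$.

For distance, the rounding of \cite{Oik16} reverses at most $m/2$ entries and leaves the others within $1/2$ of those of $y$. So $\|\nu^*-cx^*\|_1\le|n^*-cs^*|+3m/4$, and the extra condition $cs^*\vartheta\ge3m/4+1$ in \cite[Theorem 5.2]{Oik16} rules out (\ref{eq:far}).

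\end{document}
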